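\documentclass[a4paper,onecolumn,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Second-Order Term of the Typical Error Exponent\\in Two-Step Universal Outlier Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal outlier hypothesis testing, $\T<\M/2$ out of $\M$ length-$n$ sequences follow an unknown outlier distribution, the others follow an unknown typical distribution, and the outliers are to be identified. A two-step test spends the initial samples on learning the distributions and the remaining samples on the decision. Its typical error exponent can be as large as that of the maximum likelihood test, which is twice the Bhattacharyya distance $B$. This paper asks where the sequences should be split and what the first step costs. The cost is the amount by which the expected negative logarithm of the second step's error probability falls short of $2Bn$. It is assumed that the alphabet is finite, that both distributions have full support, and that $\M$ and $\T$ are fixed and known. On three or more letters, the two-step median-based test, with the best preassigned growing first step, is shown to pay a positive constant times $n^{2/3}$. A universal test is then constructed that pays at most $2\sqrt{2B\Gamma n}+o(\sqrt n)$, where $\Gamma$ is the sum of the positive eigenvalues of an explicit matrix. No two-step test, even with a data-dependent split, improves this constant on a set of distribution pairs of positive Lebesgue measure. For one outlier and at least three letters, $\Gamma$ is always positive. In contrast, the cost is $\set{O}(\log^2 n)$ if the alphabet is binary or if $(\T-1)(\M-\T-1)>e^{4B}$, and on three or more letters this threshold on $B$ cannot be raised.
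\end{abstract}

\section{Introduction}
Outlier hypothesis testing was formulated by Li, Nitinawarat, and Veeravalli \cite{Li}. One is given $\M$ independent sequences $\mathbf{Y}_1,\ldots,\mathbf{Y}_\M$, each consisting of $n$ independent and identically distributed (i.i.d.) samples from a finite alphabet $\set{Y}$. The sequences in an unknown index set of size $\T<\M/2$ have the \emph{outlier distribution} $\mu$, and the others have the \emph{typical distribution} $\pi\neq\mu$. The task is to find this index set. With $\pi$ and $\mu$ known, the smallest error probability decays with exponent $2B(\pi,\mu)$ \cite{Li}, where
\begin{equation}
B(\pi,\mu)\triangleq-\log\sum_{y\in\set{Y}}\sqrt{\pi(y)\mu(y)}
\end{equation}
is the Bhattacharyya distance. (All logarithms are natural.) In the universal setting both distributions are unknown. The generalized likelihood ratio test (GLRT) then approaches this exponent as $\M\to\infty$ \cite{Li}.

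Geiger, Koch, Mihaljevi\'c, and Toller \cite{Geiger} reached $2B(\pi,\mu)$ for fixed $\M$ under a different criterion. Their \emph{two-step median-based test} estimates $\pi$ from the first $\lceil\rho n\rceil$ samples of each sequence and looks for the outliers in the remaining samples. The error probability $\epsilon$ of the second step depends on the estimate and is therefore random. In analogy with typical random codes \cite{Barg,Merhav}, they define the \emph{typical error exponent} as the growth rate of $-\E[\log\epsilon]$. They show that it tends to $2B(\pi,\mu)$ when first $n\to\infty$ and then $\rho\to0$.

This order of limits does not tell us where sequences of a given length should be split. A long first step wastes samples, and a short one leaves the second step with a poor estimate. Nor does the exponent tell us whether the median-based test makes good use of its first step. Both matters are decided by the term $R_n$ in
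\begin{equation}
-\E[\log\epsilon]=2nB(\pi,\mu)-R_n
\end{equation}
which we call the \emph{regret}. We determine it for fixed and known $\M$ and $\T$ and for distributions of full support:
\begin{enumerate}
\item For $|\set{Y}|\geq3$, the median-based test has a regret of order at least $n^{2/3}$ for every preassigned first step of growing length. We find the best such length and the exact constant (Theorem~\ref{thm:median}).
\item One universal test has regret at most $2\sqrt{2B\Gamma n}+o(\sqrt n)$ for every pair $(\pi,\mu)$, with an explicit $\Gamma=\Gamma(\pi,\mu)$ (Theorem~\ref{thm:ach}). If $\Gamma>0$, it splits the sequences after about $\sqrt{\Gamma n/(2B)}$ samples.
\item The constant $2\sqrt{2B\Gamma}$ is optimal among all two-step tests, on average under every compactly supported prior density, and hence for almost every pair (Theorem~\ref{thm:conv}).
\item The $\sqrt n$ term is always present if $\T=1$ and $|\set{Y}|\geq3$. The regret drops to $\set{O}(\log^2n)$ if $|\set{Y}|=2$ or $(\T-1)(\M-\T-1)>e^{4B}$ (Theorem~\ref{thm:phase}). A second outlier can thus change the order of the regret.
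\end{enumerate}

The model of \cite{Li} has also been studied with low-complexity tests \cite{Bu} and sequential tests \cite{Diao}. Second-order terms are known for outlier testing \cite{ZWH}, classification \cite{ZTM}, and two-sample testing \cite{Harsha}. In those works one error or rejection probability is held fixed, and the second-order term reflects the fluctuations of the test statistic. The value of training data in binary testing was examined in \cite{Bell,BG2}, with error probabilities averaged over the training data. Closest to our analysis of the median-based test is the work of Boroumand and Guill\'en i F\`abregas \cite{BG1}, who quantify the worst-case loss of exponent when the likelihood ratio test or Hoeffding's test is run with slightly wrong distributions. To our knowledge, the bound $R_n=o(n)$ implicit in \cite{Geiger} is the only earlier result on the regret.

We rely on several known ideas. Our second step is a GLRT weighted by a target exponent, a device due to Feder and Merhav \cite{Feder} and Levitan and Merhav \cite{Levitan}. Our converse combines the tilting argument of Shannon, Gallager, and Berlekamp \cite{SGB} with the Bernstein--von Mises theorem \cite[Ch.~10]{Vaart}, and its almost-everywhere form follows the pattern of Rissanen's converse for universal coding \cite{Rissanen}. The new ingredients are the choice of the target exponent and a reflection of the posterior distribution which shows that this choice is optimal.

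Section~\ref{sec:setup} defines two-step tests and their regret. Section~\ref{sec:median} treats the median-based test, and Section~\ref{sec:opt} the optimal test. Section~\ref{sec:num} works out an example, and Section~\ref{sec:compl} comments on complexity. The proofs are in the appendices.

\section{Setup}\label{sec:setup}
Throughout, $\set{Y}$, $\M$, and $1\leq\T<\M/2$ are fixed and known. Let $\Theta$ be the set of pairs $\theta=(\pi,\mu)$ of distinct distributions with full support on $\set{Y}$. It is an open subset of an affine space with direction space
\begin{equation}
\set{V}\triangleq\Bigl\{(u,v)\in\mathbb{R}^{\set{Y}}\times\mathbb{R}^{\set{Y}}\colon\textstyle\sum_yu(y)=\sum_yv(y)=0\Bigr\}
\end{equation}
from which it inherits the Euclidean distance and the Lebesgue measure. We write $B=B(\theta)$ and
\begin{equation}
Q^*(y)\triangleq e^{B}\sqrt{\pi(y)\mu(y)},\qquad\ell(y)\triangleq\log\frac{\pi(y)}{\mu(y)}.
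\end{equation}
Variances and covariances under the distribution $Q^*$ are denoted by $\Var_*$ and $\Cov_*$, and $V\triangleq\Var_*\ell>0$.

Let $\bar{\set{S}}$ be the collection of size-$\T$ subsets of $[\M]\triangleq\{1,\ldots,\M\}$. We call $Z_t\triangleq(Y_{1,t},\ldots,Y_{\M,t})$ the $t$-th \emph{column}. If the outlier set is $\set{S}\in\bar{\set{S}}$, then the columns are i.i.d.\ with distribution
\begin{equation}
P_{\set{S},\theta}(y_1,\ldots,y_\M)=\prod_{i\in\set{S}}\mu(y_i)\prod_{j\notin\set{S}}\pi(y_j).
\end{equation}
A \emph{rule} of length $k$ is a map $\delta\colon\set{Y}^{\M k}\to\bar{\set{S}}$. Its maximal error probability is
\begin{equation}\label{eq:eps}
\epsilon_\theta(\delta)\triangleq\max_{\set{S}\in\bar{\set{S}}}P^k_{\set{S},\theta}(\delta\neq\set{S}).
\end{equation}
A \emph{two-step test} specifies, for each $n$, a stopping time $N\leq n$ of the columns and a rule $\delta$ of length $n-N$ that is selected as a function of $Z_1,\ldots,Z_N$. The rule is applied to $Z_{N+1},\ldots,Z_n$. Neither step has access to $\theta$. The regret of the test is
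\begin{equation}\label{eq:regret}
R_n(\theta)\triangleq2nB(\theta)+\max_{\set{S}\in\bar{\set{S}}}\E_{\set{S},\theta}\bigl[\log\epsilon_\theta(\delta)\bigr]
\end{equation}
where the expectation is over the columns of the first step. A test with $R_n(\theta)=o(n)$ has typical error exponent $2B(\theta)$.

As in \cite{Geiger}, the second step is judged by its \emph{maximal} error probability. The first step therefore helps by learning $\theta$, and not by guessing the outlier set. Without such a convention the criterion would degenerate, since a rule that repeats a correct guess has conditional error probability zero. Our results concern \eqref{eq:regret} and make no claim about the ordinary error exponent, in which the expectation is inside the logarithm.

\section{Median-Based Test}\label{sec:median}
The test of \cite{Geiger} uses a preassigned $N=m$. It computes the types of the $\M$ sequences over the first $m$ columns, takes their median letter by letter, and normalizes the result to a distribution $\bar\pi$. With $Q_1,\ldots,Q_\M$ the types over the remaining columns, it then applies the rule
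\begin{equation}
\delta_{\bar\pi}\triangleq\argmax_{\set{S}\in\bar{\set{S}}}\sum_{j\in\set{S}}D(Q_j\|\bar\pi).
\end{equation}
Ties, and cases in which $\bar\pi$ is undefined or has zeros, may be resolved arbitrarily.

We first describe how this rule reacts to an error in $\bar\pi$. For $\phi\in\mathbb{R}^{\set{Y}}$, let
\begin{equation}
\psi(\phi)\triangleq\max_{Q\in\set{Q}}\,\langle Q^*-Q,\phi\rangle,\qquad\set{Q}\triangleq\{Q\colon D(Q\|\pi)=D(Q^*\|\pi)\}.
\end{equation}
The function $\psi$ is nonnegative, Lipschitz, and positively homogeneous, and it is unchanged when a constant is added to $\phi$.

\begin{lemma}\label{lem:sens}
Fix $\theta\in\Theta$ and let $\phi=\log(\bar\pi/\pi)$. As $\bar\pi\to\pi$, the rule $\delta_{\bar\pi}$ of length $k$ satisfies
\begin{equation}
\log\epsilon_\theta(\delta_{\bar\pi})=-2kB+k\bigl(\psi(\phi)+o(\|\phi\|)\bigr)+\set{O}(\log(k+2))
\end{equation}
where the $o$-term is uniform in $k$ and the $\set{O}$-term is uniform in $\bar\pi$.
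\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sens}.
\end{IEEEproof}

The loss of exponent is thus linear in the estimation error. To average it, let $p_j=\mu$ for $j\leq\T$ and $p_j=\pi$ for $j>\T$. Let $G_1,\ldots,G_\M$ be independent centered Gaussian vectors, where $G_j$ has covariance $\operatorname{diag}(p_j)-p_jp_j^{\top}$. Let $\tilde G_j(y)$ be $+\infty$, $G_j(y)$, or $-\infty$ according to whether $p_j(y)$ is larger than, equal to, or smaller than $\pi(y)$. Define
\begin{equation}
X(y)\triangleq\med\{\tilde G_1(y),\ldots,\tilde G_\M(y)\},\qquad\gamma\triangleq\E[\psi(X/\pi)].
\end{equation}
Both are finite because $\T<\M/2$.

\begin{theorem}\label{thm:median}
Fix $\theta\in\Theta$, and let the first step have a preassigned length $m_n\leq n$ with $m_n\to\infty$. Then the two-step median-based test has regret
\begin{equation}\label{eq:median}
R_n(\theta)=\bigl(2B+o(1)\bigr)m_n+\bigl(\gamma+o(1)\bigr)\frac{n}{\sqrt{m_n}}.
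\end{equation}
We have $\gamma>0$ if and only if $\set{Q}\neq\{Q^*\}$, which always holds for $|\set{Y}|\geq3$. In this case,
\begin{equation}\label{eq:medianbest}
R_n(\theta)\geq\bigl(3+o(1)\bigr)\bigl(B\gamma^2/2\bigr)^{1/3}n^{2/3}
\end{equation}
with equality for $m_n\sim(\gamma n/(4B))^{2/3}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:median}.
\end{IEEEproof}

\section{Optimal Two-Step Test}\label{sec:opt}
The optimal regret is governed by two quadratic forms on $\set{V}$. For $h=(u,v)\in\set{V}$, put $f=u/\pi$ and $g=v/\mu$, and define
\begin{align}
I_\theta(h)&\triangleq(\M-\T)\Var_\pi f+\T\Var_\mu g\\
W_\theta(h)&\triangleq-\Cov_*(f,g)-\frac{\Cov_*(\ell,f-g)^2}{4V}-\frac{\M-\T-1}{2}\Var_\pi f-\frac{\T-1}{2}\Var_\mu g.\label{eq:W}
\end{align}
The form $I_\theta$ is the Fisher information of one column. Since $4\Cov_*(f,g)=\Var_*(f+g)-\Var_*(f-g)$, we also have
\begin{equation}\label{eq:W2}
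W_\theta(h)=\frac14\min_{x\in\mathbb{R}}\Var_*(f-g-x\ell)-\left[\frac14\Var_*(f+g)+\frac{\M-\T-1}{2}\Var_\pi f+\frac{\T-1}{2}\Var_\mu g\right].
\end{equation}
Intuitively, the first term in \eqref{eq:W2} is the exponent lost by the maximum likelihood rule when its parameter is off by $h$. The bracket measures how much the second step can still learn about $h$ from data that are atypical enough to cause an error. Only directions in which the first term dominates have to be learned in the first step.

We identify quadratic forms with symmetric operators on $\set{V}$. For such an operator $K$, we obtain $K^+$ by replacing its negative eigenvalues by zero. Let
\begin{equation}\label{eq:Gamma}
K_\theta\triangleq I_\theta^{-1/2}W_\theta I_\theta^{-1/2},\qquad\Gamma(\theta)\triangleq\tr K_\theta^+,\qquad\kappa(\theta)\triangleq2\sqrt{2B(\theta)\Gamma(\theta)}.
\end{equation}
The operators $I_\theta$, $W_\theta$, and $K_\theta$ are smooth in $\theta$, so $\Gamma$ and $\kappa$ are continuous.

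For $n\geq2$, set $m_0=\lceil\log^2n\rceil$, $r=(\log n)^{-1/4}$, and $\eta=\sqrt r$. The proposed test works as follows.

\emph{Step 1a (coarse estimate):} Compute the types over the first $m_0$ columns. Let $\set{S}_0$ index the $\T$ types that are farthest, in the maximum norm, from the letter-by-letter median. Let $\theta_0$ consist of the mean of the types outside $\set{S}_0$ and the mean of the types in $\set{S}_0$. Compute
\begin{equation}\label{eq:A}
A\triangleq I_{\theta_0}^{1/2}(K_{\theta_0}+\eta\,\Id)^+I_{\theta_0}^{1/2},\qquad\Gamma_0\triangleq\tr(K_{\theta_0}+\eta\,\Id)^+,\qquad m_1\triangleq\left\lceil\sqrt{\frac{n\Gamma_0}{2B(\theta_0)}}\,\right\rceil.
\end{equation}

\emph{Step 1b (fine estimate):} Compute the same two means, with the same $\set{S}_0$, over the next $m_1$ columns, and call the result $\theta_1$. If $m_1=0$, put $\theta_1=\theta_0$. The first step ends at $N=m_0+m_1$.

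\emph{Step 2 (decision):} Let $\set{N}$ be the set of all $\vartheta\in\Theta$ with $\|\vartheta-\theta_0\|\leq r$ whose entries are multiples of $1/n$. Assign to $\vartheta$ the target exponent
\begin{equation}\label{eq:target}
\alpha(\vartheta)\triangleq2B(\vartheta)-A(\vartheta-\theta_1)
\end{equation}
where $A(\cdot)$ is the quadratic form of $A$. With $\bQ=Q_1\times\cdots\times Q_\M$ the product of the types over the remaining columns, output
\begin{equation}\label{eq:rule}
\delta\triangleq\argmin_{\set{S}\in\bar{\set{S}}}\,\min_{\vartheta\in\set{N}}\bigl\{D(\bQ\|P_{\set{S},\vartheta})-\alpha(\vartheta)\bigr\}.
\end{equation}

If $\theta_0\notin\Theta$, $\set{N}$ is empty, or $m_0+m_1\geq n$, the test instead stops after Step 1a and outputs a fixed set.

\begin{theorem}\label{thm:ach}
For every $\theta\in\Theta$, the above test has regret
\begin{equation}
R_n(\theta)\leq\kappa(\theta)\sqrt n+o(\sqrt n).
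\end{equation}
If $W_\theta$ is negative definite, then $R_n(\theta)=\set{O}(\log^2n)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

A matching lower bound cannot hold at every single $\theta$, because a test may skip the first step and use the maximum likelihood rule of one favored pair. The next theorem shows that such exceptions are negligible.

\begin{theorem}\label{thm:conv}
For every two-step test and every probability density $w$ with compact support in $\Theta$,
\begin{equation}\label{eq:conv}
\varliminf_{n\to\infty}\int\frac{R_n(\theta)}{\sqrt n}\,w(\theta)\,d\theta\geq\int\kappa(\theta)\,w(\theta)\,d\theta.
\end{equation}
In particular, $\varlimsup_{n\to\infty}R_n(\theta)/\sqrt n\geq\kappa(\theta)$ for Lebesgue-almost every $\theta\in\Theta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Taking $w$ uniform on a small ball shows that, at \emph{every} $\theta$, the constant $\kappa(\theta)$ is also a lower bound in the local minimax sense. It remains to see when this constant is positive.

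\begin{theorem}\label{thm:phase}
The following statements hold.
\begin{enumerate}
\item If $|\set{Y}|=2$, or if $(\T-1)(\M-\T-1)>e^{4B(\theta)}$, then $W_\theta$ is negative definite.
\item If $|\set{Y}|\geq3$ and $\T=1$, then $\Gamma(\theta)>0$ for every $\theta\in\Theta$.
\item If $|\set{Y}|\geq3$ and $\T\geq2$, then the open set $\{\theta\in\Theta\colon\Gamma(\theta)>0\}$ is nonempty, and the infimum of $e^{4B(\theta)}$ over this set equals $(\T-1)(\M-\T-1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:phase}.
\end{IEEEproof}

Thus, on three or more letters, no fixed number of typical sequences removes the $\sqrt n$ term when there is one outlier. With two outliers, it disappears as soon as $\M>3+e^{4B}$. The regret of the median-based test is of order at least $n^{2/3}$ in both cases.

\section{Numerical Example}\label{sec:num}
The constant $\Gamma$ has a closed form when $\ell$ takes only two values. The distributions $\pi$, $\mu$, and $Q^*$ then have the same conditional distribution on each of the two level sets of $\ell$. Split $f$ and $g$ into their conditional means on these sets and the remainders. The two parts are orthogonal with respect to both $I_\theta$ and $W_\theta$. On the first part, the minimum in \eqref{eq:W2} vanishes, so $W_\theta$ is negative definite there. Expanding the remainders in conditionally orthonormal bases of the two level sets decomposes the rest of $K_\theta$, up to similarity, into $|\set{Y}|-2$ copies of
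\begin{equation}
-\frac12\begin{pmatrix}1-\frac{1}{\M-\T}&\frac{e^B}{\sqrt{\T(\M-\T)}}\\[1ex]\frac{e^B}{\sqrt{\T(\M-\T)}}&1-\frac1\T\end{pmatrix}.
\end{equation}
This matrix has negative trace. Computing its larger eigenvalue gives
\begin{equation}\label{eq:closed}
\Gamma=\frac{|\set{Y}|-2}{4\T(\M-\T)}\left[\sqrt{\M^2+4\T(\M-\T)(e^{2B}-1)}+\M-2\T(\M-\T)\right]^+.
\end{equation}

Table~\ref{tab} evaluates \eqref{eq:closed} for $\pi=(0.8,0.1,0.1)$ and $\mu=(0.2,0.4,0.4)$, for which $e^{2B}=25/16$. In the last row $W_\theta$ is negative definite, although $(\T-1)(\M-\T-1)=2<e^{4B}$. The threshold of Theorem~\ref{thm:phase} is therefore sharp as a condition on $B$, but it is not necessary for an individual pair.

\begin{table}[ht]
\centering
\caption{First step and regret bound of the proposed test, to leading order}\label{tab}
\begin{tabular}{ccccc}
\hline
$\M$&$\T$&$\Gamma$&first step&regret\\
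\hline
3&1&0.33&$0.87\sqrt n$&$0.77\sqrt n$\\
4&1&0.23&$0.72\sqrt n$&$0.64\sqrt n$\\
10&1&0.08&$0.43\sqrt n$&$0.38\sqrt n$\\
5&2&0&$\log^2n$&$\set{O}(\log^2n)$\\
\hline
\end{tabular}
\end{table}

\section{Computational Complexity}\label{sec:compl}
Computing all types takes $\set{O}(n\M)$ operations. Step 1a also needs the medians and a constant number of eigendecompositions in dimension $2|\set{Y}|-2$. In \eqref{eq:rule}, the two minimizations can be exchanged. For a given $\vartheta=(\pi',\mu')$, the best set consists of the indices of the $\T$ largest values of $\langle Q_j,\log(\mu'/\pi')\rangle$ and is found by sorting. Since $|\set{N}|\leq(n+1)^{2|\set{Y}|-2}$, the test needs $\set{O}(n^{2|\set{Y}|-2}\M\log\M)$ arithmetic operations for a fixed alphabet. Like the median-based test, it avoids a search over all subsets of $[\M]$, but it pays for its smaller regret with a larger power of $n$.

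\appendices

\section{Auxiliary Results}\label{app:aux}
We identify a tuple $\bQ=(Q_1,\ldots,Q_\M)$ with its product distribution. We use the following facts about types \cite[Ch.~11]{Cover}. There are at most $(k+1)^{\M|\set{Y}|}$ tuples of $k$-types. Under $P_{\set{S},\theta}^k$, such a tuple $\bQ$ is observed with a probability between $(k+1)^{-\M|\set{Y}|}e^{-kD(\bQ\|P_{\set{S},\theta})}$ and $e^{-kD(\bQ\|P_{\set{S},\theta})}$. Every distribution $Q$ can be rounded to a $k$-type by changing each entry by at most $1/k$. This changes $D(Q\|p)$ by $\set{O}(\log(k+2)/k)$, uniformly over $Q$ and over $p$ with entries bounded away from zero. We also use the identity
\begin{equation}\label{eq:ident}
D(Q\|\pi)+D(Q\|\mu)=2B+2D(Q\|Q^*).
\end{equation}

Let $\xi_m$ be the largest deviation, over all sequences and letters, of the types over $m$ columns from their expectations. Hoeffding's inequality \cite{Hoeffding} gives
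\begin{equation}\label{eq:hoeff}
\Pr(\xi_m>x)\leq2\M|\set{Y}|e^{-2mx^2}.
\end{equation}
An interval that contains more than half of a list of numbers contains their median \cite[Lemma~2]{Geiger}. Hence, for every $y$, the median of the types at $y$ is within $\xi_m$ of $\pi(y)$.

\begin{lemma}\label{lem:types}
For every compact $\set{K}\subset\Theta$ there is a constant $c$ such that, for every rule $\delta$ of length $k$, all $\theta,\theta'\in\set{K}$, all $\set{S}\neq\set{S}'$, and every $\bQ$,
\begin{equation}
\max\bigl\{\log\epsilon_\theta(\delta)+kD(\bQ\|P_{\set{S},\theta}),\ \log\epsilon_{\theta'}(\delta)+kD(\bQ\|P_{\set{S}',\theta'})\bigr\}\geq-c\log(k+2).
\end{equation}
In particular,
\begin{equation}\label{eq:trivial}
2kB(\theta)+\log\epsilon_\theta(\delta)\geq-c\log(k+2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $k=0$ the error probability is one. For $k\geq1$, round $\bQ$ to a tuple of $k$-types and consider the observations having these types. Either $\delta\neq\set{S}$ on at least half of them, or $\delta\neq\set{S}'$ on at least half of them. They are equiprobable under each of the two distributions, so the first claim follows from the facts above. For \eqref{eq:trivial}, let $\theta'=\theta$, and let $\set{S}'$ arise from $\set{S}$ by exchanging one index. Choose $Q_j=Q^*$ at the two exchanged indices and the true distribution elsewhere. By \eqref{eq:ident}, both divergences equal $2B$.
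\end{IEEEproof}

For $s\in(0,1)$, let $C_s(P,P')\triangleq-\log\sum_zP(z)^sP'(z)^{1-s}$. If $P_s$ is the distribution proportional to $P^s(P')^{1-s}$, then every $\bQ$ satisfies
\begin{equation}\label{eq:chernoff}
sD(\bQ\|P)+(1-s)D(\bQ\|P')=C_s(P,P')+D(\bQ\|P_s)\geq C_s(P,P').
\end{equation}
Given $(\set{S},\theta)$ and $(\set{S}',\theta')$, define
\begin{equation}\label{eq:Phi}
\Phi(s)\triangleq C_s(P_{\set{S},\theta},P_{\set{S}',\theta'})-2sB(\theta)-2(1-s)B(\theta').
\end{equation}
The next lemma is the source of the form $W_\theta$.

\begin{lemma}\label{lem:exp}
Let $|\set{S}\setminus\set{S}'|=1$ and $\theta'=\theta+h$, and put $\tau\triangleq\Cov_*(\ell,f-g)/(4V)=\set{O}(\|h\|)$. As $(t,h)\to0$, uniformly for $\theta$ in a compact subset of $\Theta$,
\begin{equation}
\Phi\left(\tfrac12+t\right)=-\tfrac14W_\theta(h)-V(t-\tau)^2+\set{O}\bigl((|t|+\|h\|)^3\bigr).
\end{equation}
\end{lemma}
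\begin{IEEEproof}
Write $s=\frac12+t$ and $\theta'=(\pi',\mu')$. Since $C_s$ is additive over products,
\begin{equation}\label{eq:split}
C_s(P_{\set{S},\theta},P_{\set{S}',\theta'})=C_s(\mu,\pi')+C_s(\pi,\mu')+(\M-\T-1)C_s(\pi,\pi')+(\T-1)C_s(\mu,\mu').
\end{equation}
Below, $\approx$ denotes equality up to $\set{O}((|t|+\|h\|)^3)$. As $f$ has mean zero under $\pi$,
\begin{equation}\label{eq:same}
C_s(\pi,\pi')=-\log\E_\pi\bigl[(1+f)^{1-s}\bigr]\approx\tfrac18\Var_\pi f
\end{equation}
and likewise $C_s(\mu,\mu')\approx\frac18\Var_\mu g$. Let $\tilde f=\log(1+f)$, $\tilde g=\log(1+g)$, and $\Lambda(\phi)=\log\E_{Q^*}[e^\phi]$. Substituting $\pi'=\pi e^{\tilde f}$ and $\mu'=\mu e^{\tilde g}$ yields
\begin{align}
&C_s(\mu,\pi')+C_s(\pi,\mu')-2sB(\theta)-2(1-s)B(\theta')\nonumber\\
&\qquad=-\Lambda\bigl((1-s)\tilde f-t\ell\bigr)-\Lambda\bigl((1-s)\tilde g+t\ell\bigr)+2(1-s)\Lambda\bigl((\tilde f+\tilde g)/2\bigr).\label{eq:Lambda}
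\end{align}
Now $\Lambda(\phi)=\E_{Q^*}[\phi]+\frac12\Var_*\phi+\set{O}(\|\phi\|^3)$. The three means in \eqref{eq:Lambda} cancel exactly, so \eqref{eq:Lambda} is
\begin{align}
&\approx-\tfrac12\Var_*(f/2-t\ell)-\tfrac12\Var_*(g/2+t\ell)+\tfrac18\Var_*(f+g)\nonumber\\
&=\tfrac14\Cov_*(f,g)+\tfrac t2\Cov_*(\ell,f-g)-t^2V.
\end{align}
Adding the last two terms of \eqref{eq:split}, evaluated by \eqref{eq:same}, and completing the square in $t$ proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
We may assume $k\geq1$. Note that $D(Q\|\bar\pi)=D(Q\|\pi)-\langle Q,\phi\rangle$, and put $D^*\triangleq D(Q^*\|\pi)>0$.

We begin with the upper bound. An error requires an outlier sequence and a typical sequence whose types $Q_1$ and $Q_2$ satisfy
\begin{equation}\label{eq:slack}
\Delta\triangleq D(Q_2\|\bar\pi)-D(Q_1\|\bar\pi)=D(Q_2\|\pi)-D(Q_1\|\pi)+\langle Q_1-Q_2,\phi\rangle\geq0.
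\end{equation}
Let $(Q_1,Q_2)$ minimize $D(Q_1\|\mu)+D(Q_2\|\pi)$ over all pairs of distributions satisfying \eqref{eq:slack}, and let $\beta$ be the minimum. Counting types gives $\log\epsilon_\theta(\delta_{\bar\pi})\leq-k\beta+\set{O}(\log(k+2))$. By \eqref{eq:ident},
\begin{equation}\label{eq:beta}
\beta=2B+2D(Q_1\|Q^*)+\Delta-\langle Q_1-Q_2,\phi\rangle.
\end{equation}
The pair $(Q^*,Q^*)$ is feasible, so $\beta\leq2B$. Hence $D(Q_1\|Q^*)$ and $\Delta$ are $\set{O}(\|\phi\|)$. As $\phi\to0$, it follows that $Q_1\to Q^*$ and, by \eqref{eq:slack}, that $D(Q_2\|\pi)\to D^*$. By compactness, the distance from $Q_2$ to $\set{Q}$ tends to zero. Thus \eqref{eq:beta} gives $\beta\geq2B-\psi(\phi)-o(\|\phi\|)$, as required.

For the lower bound, let $\zeta=c\log(k+2)/k$ with a large constant $c$. If $\psi(\phi)\leq\zeta$, the bound follows from \eqref{eq:trivial}. Otherwise, let $Q\in\set{Q}$ attain $\psi(\phi)$, and set
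\begin{equation}
Q^{(t)}\triangleq(1-t)Q+t\pi,\qquad F(t)\triangleq D(Q^{(t)}\|\bar\pi)-D(Q^*\|\bar\pi).
\end{equation}
Then $F(0)=\psi(\phi)>\zeta$, and convexity gives $F(t)\leq-tD^*+\set{O}(\|\phi\|)$. For small $\phi$, there is therefore a $t=\set{O}(\|\phi\|)$ with $F(t)=\zeta$. Round $Q^*$ and $Q^{(t)}$ to $k$-types. If $c$ is large enough, the second type still has a strictly larger divergence from $\bar\pi$ than the first. The rule thus errs whenever a given outlier sequence has the first type and a given typical sequence has the second. Up to $\set{O}(\log(k+2)/k)$, this event has the exponent
\begin{equation}
D(Q^*\|\mu)+D(Q^{(t)}\|\pi)=2B+\zeta-\langle Q^*-Q^{(t)},\phi\rangle=2B+\zeta-\psi(\phi)+\set{O}(\|\phi\|^2)
\end{equation}
which proves the lower bound.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:median}}\label{app:median}
Write $m=m_n$ and $k=n-m$. The distribution of $\bar\pi$ does not depend on the outlier set, which we take to be $[\T]$. Fix a small $x_0>0$. On the event $\{\xi_m\leq x_0\}$ we have $\|\phi\|=\set{O}(\xi_m)$, and Lemma~\ref{lem:sens} applies. Off this event, set $\phi=0$. By \eqref{eq:hoeff}, the variables $\sqrt m\|\phi\|$ are uniformly integrable.

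Let $\mathsf{P}_j$ be the type of the $j$-th sequence over the first step. By the central limit theorem, the variables $\sqrt m(\mathsf{P}_j(y)-\pi(y))$ converge jointly in distribution to the $\tilde G_j(y)$ in the extended real line. Order statistics are continuous there, and the middle ones are finite in the limit. Hence $\sqrt m$ times the difference between the unnormalized median and $\pi$ converges in distribution to $X$. Consequently, $\sqrt m\,\phi$ converges in distribution to $X/\pi-\sum_yX(y)$. The properties of $\psi$ and uniform integrability give
\begin{equation}
\sqrt m\,\E\bigl[\psi(\phi)+o(\|\phi\|)\bigr]\to\gamma.
\end{equation}
The event $\{\xi_m>x_0\}$ has probability $o(1/\sqrt m)$. On it, $2kB+\log\epsilon_\theta(\delta_{\bar\pi})$ lies between $-\set{O}(\log n)$ and $2kB$ by \eqref{eq:trivial}. Altogether,
\begin{equation}
R_n(\theta)=2Bm+\bigl(\gamma+o(1)\bigr)\frac{n-m}{\sqrt m}+\set{O}(\log n).
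\end{equation}
This is \eqref{eq:median}, because $\sqrt m+\log n=o(m+n/\sqrt m)$. For $\gamma>0$, minimizing $2Bm+\gamma n/\sqrt m$ over $m$ yields \eqref{eq:medianbest} and the stated minimizer.

If $\set{Q}=\{Q^*\}$, then $\psi=0$ and $\gamma=0$. Otherwise, pick $Q\in\set{Q}\setminus\{Q^*\}$, and let $\phi_0$ be $Q^*-Q$ plus the constant for which $\langle\pi,\phi_0\rangle=0$. Then $\psi(\phi_0)>0$. The vector $\pi\phi_0$ sums to zero, so it lies in the support of $G_j$ for every $j>\T$. With positive probability, all these $G_j$ lie in any prescribed cube around $\pi\phi_0$. Since they form a majority, so does $X$. By continuity, $\psi(X/\pi)>0$ with positive probability, and hence $\gamma>0$.

Finally, $D(\cdot\|\pi)$ has a nonzero gradient on the simplex at the interior point $Q^*\neq\pi$. Near $Q^*$, the set $\set{Q}$ is therefore a manifold of dimension $|\set{Y}|-2$, which contains other points if $|\set{Y}|\geq3$.\hfill\IEEEQED

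\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Fix $\theta$ and the outlier set under which the first step is observed. Constants may depend on $\theta$, and $n$ is assumed to be large. Let $\set{G}$ be the event that $\set{S}_0$ is this outlier set and $\|\theta_0-\theta\|\leq r/2$.

In the maximum norm, the typical types are within $2\xi_{m_0}$ of the median, whereas the outlier types are at least $\|\mu-\pi\|_\infty-2\xi_{m_0}$ away from it. Thus $\set{G}$ occurs if $\xi_{m_0}\leq r/(2\sqrt{2|\set{Y}|})$. Since $m_0r^2\geq(\log n)^{3/2}$, \eqref{eq:hoeff} shows that $\set{G}$ fails with probability $o(1/n)$. As $\epsilon_\theta(\delta)\leq1$, its complement contributes at most $o(1)$ to the regret.

Assume from now on that $\set{G}$ occurs. Then $\set{N}$ lies within $2r$ of $\theta$ and contains a point within $\set{O}(1/n)$ of $\theta$. Furthermore, $A$ is bounded and $m_1=\set{O}(\sqrt n)$, so the test does not stop early. Let $k=n-N$.

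We claim that, for all $\vartheta,\vartheta'\in\set{N}$ and all $\set{S}\neq\set{S}'$, there is an $s\in(0,1)$ such that
\begin{equation}\label{eq:claim}
C_s(P_{\set{S},\vartheta},P_{\set{S}',\vartheta'})\geq s\alpha(\vartheta)+(1-s)\alpha(\vartheta').
\end{equation}
Let $h=\vartheta'-\vartheta$, and let $\Phi$ be the function \eqref{eq:Phi} for these two hypotheses. The form $A$ is positive semidefinite, so
\begin{equation}
sA(x)+(1-s)A(x')=A\bigl(sx+(1-s)x'\bigr)+s(1-s)A(x-x')\geq s(1-s)A(x-x').
\end{equation}
By \eqref{eq:target}, it therefore suffices to show that $\Phi(s)+s(1-s)A(h)\geq0$. If $j=|\set{S}\setminus\set{S}'|\geq2$, then $\Phi(\frac12)=2(j-1)B(\theta)+\set{O}(r)>0$. If $j=1$, we apply Lemma~\ref{lem:exp} at $\vartheta$ with $s=\frac12+\tau$. By \eqref{eq:A}, the form $A-W_{\theta_0}-\eta I_{\theta_0}$ is positive semidefinite. Since $W_\vartheta=W_{\theta_0}+\set{O}(r)$ and $\|h\|\leq2r$,
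\begin{equation}
\Phi(s)+s(1-s)A(h)=\tfrac14\bigl(A(h)-W_\vartheta(h)\bigr)+\set{O}(\|h\|^3)\geq\tfrac\eta4I_{\theta_0}(h)-\set{O}(r\|h\|^2).
\end{equation}
The right-hand side is nonnegative because $r=o(\eta)$. This proves \eqref{eq:claim}.

Now fix $\set{S}\in\bar{\set{S}}$ and $\vartheta\in\set{N}$. If the rule \eqref{eq:rule} outputs $\set{S}'\neq\set{S}$, then some $\vartheta'\in\set{N}$ satisfies
\begin{equation}
D(\bQ\|P_{\set{S}',\vartheta'})-\alpha(\vartheta')\leq D(\bQ\|P_{\set{S},\vartheta})-\alpha(\vartheta).
\end{equation}
By \eqref{eq:chernoff} and \eqref{eq:claim}, a convex combination of the two sides is nonnegative. Hence the right-hand side is nonnegative, and counting types gives
\begin{equation}
\epsilon_\vartheta(\delta)\leq(k+1)^{\M|\set{Y}|}e^{-k\alpha(\vartheta)},\qquad\vartheta\in\set{N}.
\end{equation}
Choose $\vartheta$ within $\set{O}(1/n)$ of $\theta$. Then $P^k_{\set{S},\theta}/P^k_{\set{S},\vartheta}\leq(1+\set{O}(1/n))^{\M k}=\set{O}(1)$ and $k|\alpha(\vartheta)-\alpha(\theta)|=\set{O}(1)$. It follows that
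\begin{equation}\label{eq:cond}
2nB(\theta)+\log\epsilon_\theta(\delta)\leq2B(\theta)m_1+nA(\theta-\theta_1)+\set{O}(\log^2n).
\end{equation}

We next condition on the first $m_0$ columns, which determine $\set{G}$, $A$, and $m_1$. If $m_1=0$, then $\Gamma_0=0$ and $A=0$. Otherwise, $\theta_1$ has mean $\theta$ and covariance $I_\theta^{-1}/m_1$ on $\set{V}$. This holds because the multinomial covariance $\operatorname{diag}(\pi)-\pi\pi^\top$ maps $u/\pi$ to $u$ whenever $u$ sums to zero, and likewise for $\mu$. The conditional mean of $A(\theta-\theta_1)$ is thus
\begin{equation}
\frac{\tr(AI_\theta^{-1})}{m_1}\leq\bigl(1+\set{O}(r)\bigr)\frac{\tr(AI_{\theta_0}^{-1})}{m_1}=\bigl(1+\set{O}(r)\bigr)\frac{\Gamma_0}{m_1}.
\end{equation}
In both cases, the choice of $m_1$ bounds the conditional mean of \eqref{eq:cond} by
\begin{equation}
\bigl(2+\set{O}(r)\bigr)\sqrt{2B(\theta)\Gamma_0n}+\set{O}(\log^2n).
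\end{equation}
Uniformly on $\set{G}$, the operator $K_{\theta_0}+\eta\,\Id$ tends to $K_\theta$. Hence $\Gamma_0\to\Gamma(\theta)$, which proves the first statement. If $W_\theta$ is negative definite, then $\Gamma_0=0$ on $\set{G}$ for large $n$. Together with \eqref{eq:trivial}, this proves the second statement.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We first show that no rule performs well at two parameters whose difference is a positive direction of $W_\theta$. For a rule $\delta$ of length $k\geq1$, define its loss of exponent by
\begin{equation}
L(\vartheta)\triangleq\Bigl[2B(\vartheta)+\frac1k\log\epsilon_\vartheta(\delta)\Bigr]^+.
\end{equation}

\begin{lemma}\label{lem:two}
For every compact $\set{K}\subset\Theta$ there are $c,\sigma_0>0$ such that, for every rule of length $k\geq1$, every $\theta\in\set{K}$, and all $h\in\set{V}$ and $0<\sigma\leq\sigma_0$ with $\|h\|\leq\sigma$,
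\begin{equation}
L(\theta)+L(\theta+h)\geq\min\Bigl\{\sigma^2,\ \tfrac12W_\theta(h)-c\sigma^3-c\,\frac{\log(k+2)}{k}\Bigr\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\theta'=\theta+h$, $L=L(\theta)$, and $L'=L(\theta')$. We may assume $L,L'\leq\sigma^2$. With $\beta=2B(\theta)-L$ and $\beta'=2B(\theta')-L'$, we have $\log\epsilon_\theta(\delta)\leq-k\beta$ and $\log\epsilon_{\theta'}(\delta)\leq-k\beta'$. Choose sets with $|\set{S}\setminus\set{S}'|=1$, write $P=P_{\set{S},\theta}$ and $P'=P_{\set{S}',\theta'}$, and let
\begin{equation}
\Psi(s)\triangleq C_s(P,P')-s\beta-(1-s)\beta'=\Phi(s)+sL+(1-s)L'.
\end{equation}
For $|t-\tau|\leq\sigma$, we have $t=\set{O}(\sigma)$, and Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:Psi}
\Psi\left(\tfrac12+t\right)=\tfrac12(L+L')-\tfrac14W_\theta(h)-V(t-\tau)^2+\set{O}(\sigma^3).
\end{equation}
If $\sigma_0$ is small, the value at $t=\tau$ exceeds the values at $t=\tau\pm\sigma$. The derivative $\dot\Psi$ therefore vanishes at some $s=\frac12+t$ with $|t-\tau|<\sigma$. The tilted distribution $P_s$ is a product distribution, and differentiating $C_s$ shows that
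\begin{equation}
D(P_s\|P)-\beta=\Psi(s)+(1-s)\dot\Psi(s),\qquad D(P_s\|P')-\beta'=\Psi(s)-s\dot\Psi(s).
\end{equation}
Both expressions equal $\Psi(s)$. Lemma~\ref{lem:types}, applied with $\bQ=P_s$ on a compact neighborhood of $\set{K}$, yields $k\Psi(s)\geq-\set{O}(\log(k+2))$. Inserting \eqref{eq:Psi} completes the proof.
\end{IEEEproof}

We also need a version of the Bernstein--von Mises theorem, whose short proof we include. Let $\theta$ be drawn from $w$, and let the columns be i.i.d.\ $P_{[\T],\theta}$ given $\theta$. Let $\hat\theta$ consist of the mean type of the typical sequences and the mean type of the outlier sequences over $Z^m=(Z_1,\ldots,Z_m)$. Put
\begin{equation}
U\triangleq\sqrt m\,I_{\hat\theta}^{1/2}(\theta-\hat\theta)
\end{equation}
if $\hat\theta\in\Theta$, and $U\triangleq0$ otherwise. Let $G$ be a standard Gaussian vector in $\set{V}$ that is independent of everything else.

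\begin{lemma}\label{lem:bvm}
If $w$ is continuous with compact support in $\Theta$, then the total variation distance between $(Z^m,U)$ and $(Z^m,G)$ tends to zero as $m\to\infty$.
\end{lemma}
\begin{IEEEproof}
Given $Z^m$ with $\hat\theta\in\Theta$, the density of $U$ at $x$ is proportional to
\begin{equation}\label{eq:post}
w(\vartheta)\exp\bigl(-mD(P_{[\T],\hat\theta}\|P_{[\T],\vartheta})\bigr),\qquad\vartheta=\hat\theta+I_{\hat\theta}^{-1/2}x/\sqrt m.
\end{equation}
Fix $\beta>0$, and let $\hat\theta$ range over the compact set $\{w\geq\beta\}$. By Taylor's theorem, the difference between \eqref{eq:post} and $w(\hat\theta)e^{-\|x\|^2/2}$ tends to zero uniformly in $\hat\theta$ and in bounded $x$. By Pinsker's inequality, \eqref{eq:post} is at most $c_1e^{-c_2\|x\|^2}$ for constants $c_1,c_2>0$. The conditional distribution of $U$ thus converges in total variation to that of $G$, uniformly over these $\hat\theta$. Since $\hat\theta-\theta\to0$ in probability,
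\begin{equation}
\varlimsup_{m\to\infty}\Pr\bigl(w(\hat\theta)<\beta\bigr)\leq\Pr\bigl(w(\theta)\leq\beta\bigr)\leq\beta\operatorname{vol}(\Theta).
\end{equation}
Letting $\beta\to0$ proves the lemma.
\end{IEEEproof}

We now prove \eqref{eq:conv} in three steps.

\emph{Truncation:} Choose a compact $\set{K}\subset\Theta$ whose interior contains the support of $w$, and fix $\varepsilon>0$. Choose an integer $J$ with $2BJ\varepsilon\geq\kappa$ on $\set{K}$. Since $K_\vartheta$ is bounded on $\set{K}$, we can then choose $H>0$ such that
\begin{equation}\label{eq:H}
\E\left[\min\Bigl\{\frac H2,\frac{\langle G,K_\vartheta^+G\rangle}{i\varepsilon}\Bigr\}\right]\geq\frac{\Gamma(\vartheta)}{i\varepsilon}-\varepsilon,\qquad\vartheta\in\set{K},\ 1\leq i\leq J.
\end{equation}
For the stopping time $N$ and the rule $\delta$ of the given test, define
\begin{equation}
\nu\triangleq\min\Bigl\{\frac{N}{\sqrt n},J\varepsilon\Bigr\},\qquad\lambda(\vartheta)\triangleq\min\Bigl\{H,\frac{[2(n-N)B(\vartheta)+\log\epsilon_\vartheta(\delta)]^+}{\sqrt n}\Bigr\}
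\end{equation}
with $\lambda=0$ outside $\Theta$. Let $\tilde R_n(\theta)\triangleq\E_{[\T],\theta}[2B(\theta)\nu+\lambda(\theta)]$. By \eqref{eq:trivial}, we have $R_n/\sqrt n\geq\tilde R_n-o(1)$ uniformly on $\set{K}$. As $\varepsilon$ is arbitrary, it suffices to show that
\begin{equation}\label{eq:goal}
\varliminf_{n\to\infty}\int\tilde R_n\,w\,d\theta\geq\int\bigl(\kappa-(2B+1)\varepsilon\bigr)w\,d\theta.
\end{equation}
The functions $\tilde R_n$, $\kappa$, and $B$ are bounded on $\set{K}$ uniformly in $n$, and $J$ and $H$ depend only on $\set{K}$ and $\varepsilon$. By approximation in $L^1$, we may therefore assume that $w$ is continuous, with support in the interior of $\set{K}$. From now on, $\theta$ is drawn from $w$.

\emph{Reflection:} Fix $i\in\{1,\ldots,J\}$, and let
\begin{equation}
\set{E}_i\triangleq\{(i-1)\varepsilon\leq N/\sqrt n<i\varepsilon\},\qquad m\triangleq\lceil i\varepsilon\sqrt n\rceil.
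\end{equation}
Since $N$ is a stopping time, $Z^m$ determines the event $\set{E}_i$ and, on this event, the entire function $\lambda(\cdot)$. Form $\hat\theta$ and $U$ from $Z^m$. We have $\hat\theta\in\set{K}$ with probability approaching one. All expectations below involve bounded variables, so we may disregard the complementary event. Let $\Pi$ be the orthogonal projection onto the range of $K^+_{\hat\theta}$, and define the reflected parameter
\begin{equation}
\theta'\triangleq\hat\theta+I_{\hat\theta}^{-1/2}(\Id-2\Pi)U/\sqrt m.
\end{equation}
The map $\Id-2\Pi$ is orthogonal and determined by $Z^m$, so it preserves the conditional distribution of $G$. By Lemma~\ref{lem:bvm}, the total variation distance between $(Z^m,\theta)$ and $(Z^m,\theta')$ tends to zero. Consequently,
\begin{equation}\label{eq:sym}
\E[\mathbf{1}_{\set{E}_i}\lambda(\theta)]=\tfrac12\E\bigl[\mathbf{1}_{\set{E}_i}\bigl(\lambda(\theta)+\lambda(\theta')\bigr)\bigr]+o(1).
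\end{equation}
Both $\theta-\hat\theta$ and $h\triangleq\theta'-\theta=-2I_{\hat\theta}^{-1/2}\Pi U/\sqrt m$ are $\set{O}_P(n^{-1/4})$, where the subscript $P$ indicates an order in probability. Therefore
\begin{equation}
W_\theta(h)=W_{\hat\theta}(h)+\set{O}_P(n^{-3/4})=\frac4m\langle U,K_{\hat\theta}^+U\rangle+\set{O}_P(n^{-3/4}).
\end{equation}
On $\set{E}_i$, apply Lemma~\ref{lem:two} with $k=n-N=n-\set{O}(\sqrt n)$ and $\sigma=n^{-1/5}$. Then $\|h\|\leq\sigma$ with probability approaching one, $\sqrt n\sigma^2\to\infty$, and $\sqrt n\sigma^3\to0$. Since $\lambda=\min\{H,kL/\sqrt n\}$, we obtain on $\set{E}_i$ that
\begin{equation}
\lambda(\theta)+\lambda(\theta')\geq\min\Bigl\{H,\frac{2\langle U,K_{\hat\theta}^+U\rangle}{i\varepsilon}\Bigr\}-o_P(1).
\end{equation}
We insert this into \eqref{eq:sym}, replace $U$ by $G$ using Lemma~\ref{lem:bvm}, and apply \eqref{eq:H} conditionally on $Z^m$. As $\Gamma$ is uniformly continuous on $\set{K}$, we may then replace $\Gamma(\hat\theta)$ by $\Gamma(\theta)$. This gives
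\begin{equation}\label{eq:Ei}
\E[\mathbf{1}_{\set{E}_i}\lambda(\theta)]\geq\E\Bigl[\mathbf{1}_{\set{E}_i}\Bigl(\frac{\Gamma(\theta)}{i\varepsilon}-\varepsilon\Bigr)\Bigr]-o(1).
\end{equation}

\emph{Summation:} On $\set{E}_i$ we have $2B\nu\geq2Bi\varepsilon-2B\varepsilon$. Moreover, $2Bi\varepsilon+\Gamma/(i\varepsilon)\geq\kappa$ by the inequality of arithmetic and geometric means. Thus \eqref{eq:Ei} implies
\begin{equation}
\E\bigl[\mathbf{1}_{\set{E}_i}\bigl(2B(\theta)\nu+\lambda(\theta)\bigr)\bigr]\geq\E\bigl[\mathbf{1}_{\set{E}_i}\bigl(\kappa(\theta)-(2B(\theta)+1)\varepsilon\bigr)\bigr]-o(1).
\end{equation}
If none of $\set{E}_1,\ldots,\set{E}_J$ occurs, then $2B\nu=2BJ\varepsilon\geq\kappa$. Summing over these $J+1$ cases proves \eqref{eq:goal}, and hence \eqref{eq:conv}.

Finally, suppose that $\varlimsup_nR_n/\sqrt n<\kappa$ on a set of positive measure. Each $R_n$ is continuous, so there exist $c>0$, $n_0$, and a compact subset of $\Theta$ of positive measure on which $R_n/\sqrt n\leq\kappa-c$ for all $n\geq n_0$. The uniform density on this subset contradicts \eqref{eq:conv}.\hfill\IEEEQED

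\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}
Put $a=\T-1\geq0$ and $b=\M-\T-1\geq1$. The map $h\mapsto(f,g)$ identifies $\set{V}$ with the pairs of functions on $\set{Y}$ modulo constants, and \eqref{eq:W} is unaffected by constants. We may thus choose $f$ and $g$ freely.

\emph{Part 1:} If $|\set{Y}|=2$, every function on $\set{Y}$ is an affine function of $\ell$, so the minimum in \eqref{eq:W2} is zero. Since $b\geq1$, the bracket in \eqref{eq:W2} vanishes only if $f$ and $f+g$ are constant, i.e., only if $h=0$. For a general alphabet, write
\begin{equation}
\Cov_*(f,g)=\frac{e^{2B}}{2}\sum_{y,y'}\sqrt{\pi(y)\pi(y')}\bigl(f(y)-f(y')\bigr)\sqrt{\mu(y)\mu(y')}\bigl(g(y)-g(y')\bigr).
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\Cov_*(f,g)|\leq e^{2B}\sqrt{\Var_\pi f\,\Var_\mu g}
\end{equation}
with equality on two letters. With $x_1^2=\Var_\pi f$ and $x_2^2=\Var_\mu g$, where $x_1,x_2\geq0$, it follows from \eqref{eq:W} that
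\begin{equation}\label{eq:pd}
-W_\theta(h)\geq\tfrac b2x_1^2-e^{2B}x_1x_2+\tfrac a2x_2^2.
\end{equation}
The right-hand side is positive definite if $ab>e^{4B}$.

\emph{Part 2:} Since $|\set{Y}|\geq3$, there is a nonconstant $g$ with $\Cov_*(\ell,g)=0$. Take $f=-xg$. As $a=0$, we obtain $W_\theta(h)=x\Var_*g-\frac b2x^2\Var_\pi g$, which is positive for small $x>0$. Hence $K_\theta$ has a positive eigenvalue.

\emph{Part 3:} By \eqref{eq:pd}, $\Gamma(\theta)=0$ whenever $e^{4B}\leq ab$. Conversely, fix $\beta>ab$. Choose distributions $\pi_0$ and $\mu_0$ whose support is the same pair of letters and for which $e^{4B(\pi_0,\mu_0)}=\beta$. On these two letters, choose oppositely ordered functions $f$ and $g$ with $\Var_{\pi_0}f=1/b$ and $\Var_{\mu_0}g=1/a$. By the equality case of \eqref{eq:CS}, the covariance $\Cov_*(f,g)$ for this binary pair is $-\sqrt{\beta/(ab)}$.

We use the remaining letters to cancel the second term of \eqref{eq:W}. Let $\set{Y}'$ be the set of these letters and $p$ the uniform distribution on it. For $x\to\infty$, consider
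\begin{equation}
\pi=(1-e^{-x})\pi_0+e^{-x}p,\qquad\mu=(1-1/x)\mu_0+p/x.
\end{equation}
Then $e^{4B}\to\beta$ and $q\triangleq Q^*(\set{Y}')=e^B\sqrt{e^{-x}/x}$. On $\set{Y}'$ we have $\ell=-x+\log x$, and on the other two letters $\ell$ stays bounded. Extend $g$ by zero and $f$ by a constant $z$ on $\set{Y}'$. Since $qx\to0$,
\begin{equation}
\Cov_*(\ell,f-g)=\set{O}(1)-zqx\bigl(1+o(1)\bigr)
\end{equation}
where neither order term depends on $z$. This covariance vanishes for some $z=\set{O}(1/(qx))$. For this $z$, both $qz$ and $e^{-x}z^2$ are $\set{O}(1/x)$. Hence $\Cov_*(f,g)$, $\Var_\pi f$, and $\Var_\mu g$ converge to their values for the binary pair, and
\begin{equation}
W_\theta(h)\to\sqrt{\beta/(ab)}-1>0.
\end{equation}
Thus $\Gamma(\theta)>0$ for large $x$. Since $\beta>ab$ was arbitrary, the infimum equals $ab$.\hfill\IEEEQED

\end{document}
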